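# Equal-Sized Bundles under a Common Ranking: Non-Existence of EFFX and Limits of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents with additive valuations who must each receive exactly $k$ indivisible goods, under the criterion of envy-freeness up to any flip (EFFX). Mancho, Markakis and Protopapas showed that a $1/2$-EFFX allocation can be computed when all agents rank the goods in the same order. We ask how far this guarantee can be raised.

First, it cannot be raised to 1. We give an instance with a common ranking, six agents, two distinct valuations and $k=17$ that has no EFFX allocation. With $k$ part of the input, deciding existence is NP-complete for six such agents. Second, we consider deterministic algorithms that place the goods in rank order without seeing later values, as envy cycle elimination does. The best ratio they can guarantee for all $k$ is exactly $1/\phi\approx0.618$, and we attain it in polynomial time. Third, a topological argument shows that $2/3$-EFFX allocations always exist under a common ranking. Finally, for arbitrary rankings in which each agent's top $n$ values are within a factor $\rho$, where $n$ is the number of agents, the optimal approximation of envy-freeness is $1/\max\{2,\rho\}$.

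## 1 Introduction

When shifts are assigned or teams are formed, everyone often has to receive the same number of items. The usual relaxations of envy-freeness fit such problems poorly, because deleting an item leaves a bundle that nobody could receive. Bogomolnaia et al. (2024) proposed exchanging items instead. An allocation is *envy-free up to any flip* (EFFX) if an agent's envy disappears after any one-for-one exchange with the envied agent that benefits her. They showed that such allocations exist for two agents, for identical valuations, and for binary valuations.

Mancho et al. (2025) began the study of approximate EFFX. Their constant-factor guarantee concerns *ordered* instances, where agents share a ranking of the items but may disagree on their values. Without size constraints these instances are easy: envy cycle elimination finds an allocation that is exactly envy-free up to any good, or EFX (Plaut and Roughgarden, 2020). With equal-sized bundles, Mancho et al. showed that the EFFX ratio of the corresponding algorithm lies between $1/2$ and $2/3$.

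This leaves open whether the loss is due to the algorithm or to the fairness notion. We show that both contribute.

### 1.1 Contribution

All our results concern additive valuations.

- **Exact EFFX fails under a common ranking (Section 3).** For every $n\ge6$ and $k\ge4n-7$, there is an ordered instance with two distinct valuations and no EFFX allocation. Its top $n$ items have the same value for everyone, so it lies in all three classes for which Mancho et al. give EFFX approximations. Deciding existence is NP-complete for ordered instances with six agents and two distinct valuations.
- **A tight bound for single-pass algorithms (Section 4).** These algorithms place the items of an ordered instance in rank order, without seeing later values. No deterministic one guarantees more than $1/\phi$-EFFX for all $k$, where $\phi=(1+\sqrt5)/2$. A new variant of envy cycle elimination attains this ratio, whereas the worst-case ratio of the original variant is exactly $1/2$.
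- **Beyond the golden ratio (Section 5).** Every ordered instance has a $2/3$-EFFX allocation. This proof does not give a polynomial-time algorithm.
- **Bounded ratio within the top $n$ items (Section 6).** If each agent's top $n$ values are within a factor $\rho$, a fixed picking sequence gives $1/\max\{2,\rho\}$-envy-freeness, and this is optimal. The previous bounds were $1/(\rho+2)$ in general and $\min\{1/3,1/(\rho+1)\}$ when agents agree on the top $n$ items.

### 1.2 Further related work

The closest work is that of Bogomolnaia et al. (2024) and Mancho et al. (2025). Fairness up to exchanges is also studied by Echenique et al. (2025). Cookson et al. (2026) show that, for non-additive valuations, even one well-chosen exchange may not suffice.

Our counterexample builds on that of Hosseini et al. (2023) for EFX with mixed goods and chores. Their instance has one good and two families of chores, with two types of agents who disagree on which family is worse. Lemma 3.3 adapts their case analysis. Bei et al. (2026) transfer such instances to goods by shifting and padding, obtaining non-existence and NP-hardness for pairwise maximin shares. Shifting preserves the disagreement between the rankings. The new step here is Lemma 3.2, which lets us remove it. Our hardness proof uses a variant of Equal Subset Sum, whose NP-completeness is due to Woeginger and Yu (1992).

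On the positive side, envy cycle elimination is due to Lipton et al. (2004). The ratio $1/\phi$ also appears, through a different algorithm, in the EFX approximation of Amanatidis et al. (2020). Section 5 follows the approach of Bilò et al. (2022), who round a Sperner-type argument using surrogate values for bundles.

## 2 Preliminaries

There are $n\ge2$ agents and $kn$ items, with $k\ge2$. Each agent $i$ has a non-negative additive valuation $v_i$. An allocation $(A_1,\dots,A_n)$ partitions the items into bundles of size $k$. An instance is *ordered* if the items can be listed as $g_1,\dots,g_{kn}$ with $v_i(g_1)\ge\dots\ge v_i(g_{kn})$ for all $i$. An item *precedes* another if it is earlier in this list.

The *envy* of $i$ towards $j$ is $v_i(A_j)-v_i(A_i)$. A pair $(a,b)\in A_i\times A_j$ is a *rational flip* for $i$ if its *gain* $v_i(b)-v_i(a)$ is positive.

**Definition 2.1.** Let $\gamma\in[0,1]$. Agent $i$ is *$\gamma$-EF* towards $j$ if $v_i(A_i)\ge\gamma v_i(A_j)$. She is *$\gamma$-EFFX* towards $j$ if $v_i(A_i)\ge v_i(A_j)$, or if the gain $\delta$ of every rational flip satisfies
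$$v_i(A_i)+\delta\ \ge\ \gamma\,\big(v_i(A_j)-\delta\big).$$
An allocation has one of these properties if every ordered pair of agents does. We write EFFX for $1$-EFFX.

### 2.1 Warming-up: Basic observations

An allocation is EFFX exactly when **the envy in each pair is at most twice the gain of each rational flip in that pair**. We will also use three sufficient conditions. The first two appear in the analysis of Mancho et al. (2025).

**Lemma 2.2.** *Let $k\ge3$, and list $A_i=\{a_1,\dots,a_k\}$ and $A_j=\{b_1,\dots,b_k\}$ in non-increasing order of $v_i$.*

1. *If $i$ is $\gamma$-EF towards $j$, then she is $\gamma$-EFFX towards $j$.*
2. *If $v_i(a_k)\ge v_i(b_2)$, then $i$ is EFFX towards $j$.*
3. *If $v_i(a_1)\ge v_i(b_1)$ and $v_i(a_k)\ge v_i(b_3)$, then $i$ is EFFX towards $j$.*

*Proof.* Part 1 holds because gains are positive.

In part 2, every rational flip has the form $(a_r,b_1)$. After the flip, match $b_1$ with $a_r$. Each remaining item of $i$ is worth at least as much as each remaining item of $j$.

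In part 3, every rational flip has the form $(a_r,b)$ with $r\ge2$ and $b\in\{b_1,b_2\}$. Match $b$ with $a_r$, and match $a_1$ with the other item of $\{b_1,b_2\}$. The remaining items compare as before. ∎

For $k=2$, the picking sequence $1,\dots,n,n,\dots,1$ yields an EFFX allocation (Mancho et al., 2025, Theorem 3.2). We therefore assume $k\ge3$ in Sections 4 and 5.

## 3 Non-existence for ordered valuations

**Theorem 3.1.** *For every $n\ge6$ and $k\ge4n-7$, there is an ordered instance with two distinct valuations and no EFFX allocation. For $n=6$ and $k=17$, it has no $(1-10^{-6})$-EFFX allocation.*

We place two families of slightly inferior items far apart in the ranking, one among the high items and one among the low items. The agents can then disagree on which defects matter while agreeing on the order. Normally they could avoid the conflict by taking different numbers of high items. A single item of intermediate value rules this out.

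**The construction.** Let $c_1\le\dots\le c_p$ be positive integers, with $p\ge2n-5$ and $k\ge2p+3$. There are two types of agents, with at least three agents of each type. Set
$$q=p+2,\qquad \tau=p+3,\qquad E=2p+6,\qquad W=q\tau+p+E\sum_{r=1}^p c_r .$$
Each item $g$ has a *level* $\ell(g)$ and *adjustments* $w_1(g),w_2(g)$, given in Table 1. An agent of type $h$ values $g$ at
$$W+4W\ell(g)+w_h(g).$$
Items of level 2 are *high*, and items of level 0 are *low*.

| Items | Number | Level | $w_1$ | $w_2$ |
|---|---|---|---|---|
| bonus | $q$ | 2 | $\tau$ | $\tau$ |
| plain high | $nq-1-q-p$ | 2 | $0$ | $0$ |
| $x_r$, for $r=1,\dots,p$ | $p$ | 2 | $-Ec_r$ | $-1$ |
| $z$ | $1$ | 1 | $0$ | $0$ |
| plain low | $n(k-q)-p$ | 0 | $0$ | $0$ |
| $y_r$, for $r=1,\dots,p$ | $p$ | 0 | $-1$ | $-Ec_r$ |

*Table 1: The $kn$ items, in the order of the common ranking.*

For each type, the absolute values of the adjustments sum to $W$. Hence all values are positive integers and the instance is ordered. Moreover, disjoint sets $S,S'$ of equal size satisfy
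$$\big|v_i(S)-v_i(S')-4W\big(\ell(S)-\ell(S')\big)\big|\le W, \tag{1}$$
where $\ell(S)$ is the sum of the levels in $S$.

**Lemma 3.2.** *In any EFFX allocation, the owner of $z$ also holds $q-1$ bonus items and $k-q$ plain low items. Every other agent holds $q$ high and $k-q$ low items.*

*Proof.* Let $o$ own $z$, and let $j\ne o$. Then $\ell(A_o)$ is odd and $\ell(A_j)$ is even. Suppose they differ by at least 3. By (1), the agent with the smaller level has envy at least $11W$ towards the other. If this agent is $o$, she can flip $z$ for a high item of $j$. If it is $j$, then $\ell(A_j)<2k$, so she can flip a low item for $z$. Either flip has gain in $[3W,5W]$, which violates EFFX.

Thus $\ell(A_j)=\ell(A_o)\pm1$ for all $j\ne o$. Summing over all bundles gives
$$2nq-1=n\,\ell(A_o)+\sigma,\qquad |\sigma|\le n-1 .$$
It follows that $2q-1\le\ell(A_o)<2q+1$. By parity, $\ell(A_o)=2q-1$. Then $\sigma=n-1$, so every other bundle has level $2q$. This determines the numbers of high and low items.

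Agent $o$ now has envy at least $3W$ towards everyone else. A flip within a level has gain at most $W$, so no such flip is rational for her. By counting, some bonus item and some plain low item lie outside $A_o$. Therefore all her high items are bonus items, and all her low items are plain. ∎

**Lemma 3.3.** *If an EFFX allocation exists, then there are disjoint non-empty sets $S,S'\subseteq\{1,\dots,p\}$ with $\sum_{r\in S}c_r=\sum_{r\in S'}c_r$.*

*Proof.* Disregard the owner of $z$. The remaining agents include between 2 and $n-3$ agents of each type. By Lemma 3.2, they share one bonus item and all the items $x_r$ and $y_r$. Their bundles have equal levels, so their envy depends only on the adjustments.

Since $q=p+2$ and $k-q\ge p+1$, each of them holds a plain item of each level. Let $d$ own the bonus item. Flips involving plain items give two facts:

- **(F1)** An agent who holds an item with adjustment $-1$ for her type has envy at most 2 towards everyone.
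- **(F2)** Every agent has envy at most $2\tau$ towards $d$.

The rest of the argument is symmetric under exchanging the two types together with $x$ and $y$. So assume that $d$ has type 1.

**Case 1: $d$ holds no $y$-item.** Then $w_2(A_d)\ge\tau-p=3$. An agent of type 2 with a $y$-item would have envy at least $E+3>2\tau$ towards $d$, contrary to (F2). Her envy is at least 3 in any case, so by (F1) she holds no $x$-item either. Thus agents of type 2 hold only plain items.

All $y$-items are therefore held by agents of type 1 other than $d$. As $p>2(n-3)$, one of them holds at least three. She has envy at least 3 towards an agent of type 2, contrary to (F1). This case cannot occur.

**Case 2: $d$ holds a $y$-item.** For an agent $j$, let $c(j)=\sum_{r:\,x_r\in A_j}c_r$, and let $y(j)$ count her $y$-items. Take any agent $t\ne d$ of type 1, and put
$$\Delta=w_1(A_d)-w_1(A_t)=\tau+E\big(c(t)-c(d)\big)+y(t)-y(d).$$
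By (F1) and (F2), $-2\le\Delta\le2\tau$. If $c(t)>c(d)$, then $\Delta\ge\tau+E-p>2\tau$. If $c(t)<c(d)$, then $\Delta\le\tau-E+p=-3$. Hence $c(t)=c(d)$, and we are done if this number is positive.

Otherwise, no agent of type 1 holds an $x$-item. Also $\Delta\ge\tau-p=3$, so by (F1) agent $t$ holds no $y$-item. She therefore holds only plain items. As $p>2(n-3)$, some agent of type 2 holds at least three $x$-items. That agent has envy at least 3 towards $t$, contrary to (F1). ∎

*Proof of Theorem 3.1.* Take $p=2n-5$ and $c_r=2^{r-1}$. All subset sums are distinct, so Lemma 3.3 rules out EFFX.

For $n=6$ and $k=17$ we have $W=2637$. Each item is worth at most $10W$, so each bundle is worth less than $10^6$. In every allocation, some agent remains envious after a rational flip. By integrality her remaining envy is at least 1, so her ratio is below $1-10^{-6}$. ∎

**Remark 3.4.** Ties are not needed. Each of the finitely many allocations violates EFFX through strict inequalities. Non-existence therefore survives adding $\eta(kn-r)$ to the value of $g_r$, for small $\eta>0$, which makes the common ranking strict.

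Choosing other numbers $c_r$ gives the following result. Its proof is in Appendix A.

**Theorem 3.5.** *With $k$ part of the input and values written in binary, deciding whether an EFFX allocation exists is NP-complete, even for ordered instances with six agents and two distinct valuations.*

## 4 Single-pass algorithms

A *single-pass* algorithm for ordered instances knows $n$ and $k$ and receives $g_1,g_2,\dots$ in this order. When an item arrives, the algorithm learns its value to every agent and places it permanently in one of $n$ bundles. Whole bundles may change owners at any time, including at the end.

On ordered instances, with ties between items resolved along the ranking, this class contains the generalized Round-Robin and envy cycle elimination algorithms of Mancho et al. (2025).

### 4.1 An impossibility result

**Theorem 4.1.** *For $k\ge4$, no deterministic single-pass algorithm guarantees $\gamma$-EFFX with $\gamma>1/\phi+3/(k-2)$, even for two agents with identical valuations.*

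*Proof.* Fix $H$ with $2<H<k-1$. In instance $I$, let $v(g_1)=H$ and $v(g_r)=1-r/(2k^2)$ for $2\le r\le2k$. Each item after $g_1$ has value in $[1-1/k,1)$, so any $k-1$ of them are worth more than $k-2$. Instance $I'$ agrees with $I$ on $g_1,\dots,g_{k+1}$, and its other items have value 0.

The algorithm treats the first $k+1$ items identically in both instances. Let $Q$ be the bundle of $g_1$, and let $P$ be the other bundle.

**Case 1: all of $g_2,\dots,g_{k+1}$ go to $P$.** In $I'$, the owner of $Q$ is envious. After flipping a worthless item for $g_2$, her ratio is at most $(H+1)/(k-2)$.

**Case 2: some $g_r$ with $2\le r\le k+1$ goes to $Q$.** Then $P$ contains an item later than $g_r$. In $I$, the owner of $P$ is envious, and flipping that item for $g_r$ is rational. Afterwards her ratio is at most $k/(H+k-2)$.

For $H=k/\phi$, both bounds are at most $1/\phi+3/(k-2)$, because $1+1/\phi=\phi$. ∎

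Algorithm 1 of Mancho et al. always gives the next item to an unenvied agent, and it retires an agent once her bundle is full. The same instance closes the gap in its analysis.

**Corollary 4.2.** *Over all ordered instances, the worst-case EFFX ratio of Algorithm 1 of Mancho et al. (2025) is exactly $1/2$.*

*Proof.* Their Theorem 4.5 shows that the ratio is at least $1/2$. Run the algorithm on $I$ with $k\ge5$ and $H=k-2$. Bundle $Q$ is envied until $P$ has $k-1$ items. At that point $P$ is envied, so $g_{k+1}$ goes to $Q$. Case 2 bounds the ratio by $k/(2k-4)$, which tends to $1/2$. ∎

### 4.2 A matching algorithm

We modify envy cycle elimination in two ways.

- *Early completion.* If a bundle is selected when it already has $s=\lceil k/\phi\rceil$ items, it is filled at once. Note that $2\le s\le k-1$.
- *A sparser envy graph.* An agent ignores a bundle that can never be worth more than $\phi$ times her current value.

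Formally, let $g$ be the next unallocated item. For a partial bundle $B$, define
$$U_i(B)=v_i(B)+(k-|B|)\,v_i(g).$$
This is an upper bound on the final value of $B$. The graph $G$ on the active agents has an edge $i\to j$ when
$$v_i(A_j)>v_i(A_i)\quad\text{and}\quad U_i(A_j)>\phi\,v_i(A_i).$$

**Algorithm A: Envy cycle elimination with early completion**

1. Give $g_i$ to agent $i$, for $i=1,\dots,n$. All agents are active.
2. While there is an active agent:
   - While $G$ has no source, choose a cycle, give each agent on it the bundle she points to, and update $G$.
   - Select the source $j$ whose bundle has the latest first item.
   - If $|A_j|<s$, give her the next item. Otherwise give her the next $k-s$ items and make her inactive.

**Lemma 4.3.** *No agent's value ever decreases. Moreover, the bundles containing $g_n,g_{n-1},\dots,g_1$ receive their second items in this order.*

*Proof.* Rotations improve every agent involved, which gives the first claim. For the second, let $\{g_a\}$ and $\{g_b\}$ be current bundles with $a<b$. Any agent with an edge to $\{g_b\}$ also has one to $\{g_a\}$. So if $\{g_a\}$ is a source, then so is $\{g_b\}$, and $\{g_a\}$ is not selected. ∎

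**Theorem 4.4.** *On ordered instances, Algorithm A is single-pass, runs in polynomial time, and returns a $1/\phi$-EFFX allocation.*

*Proof.* The algorithm never uses values beyond the next item. Between two selections the bundles are fixed and every rotation improves some agent, so there are at most $n^2$ rotations.

Fix an agent $i$ and write $v=v_i$. Let $P=\{a_1,\dots,a_k\}$ be her final bundle and $Q=\{b_1,\dots,b_k\}$ another final bundle, both in rank order. We follow these two bundles through the execution, whoever owns them.

If $U_i(Q)\le\phi\,v(A_i)$ at some point, then $i$ is $1/\phi$-EF towards $Q$ at the end. We may therefore assume:

$(*)$ Whenever $Q$ is selected while $i$ is active, its current value is at most $v(A_i)$.

**Case 1: $Q$ is completed before $P$.** By $(*)$, its first $s$ items are worth at most $v(P)$. They are its best items, so $v(Q)\le(k/s)\,v(P)\le\phi\,v(P)$.

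**Case 2: $P$ is completed before $Q$.** Let $m$ be the size of $Q$ at that time. All items of $P$ precede $b_{m+1}$. If $m=1$, Lemma 2.2(2) applies. If $m=2$ and $a_1$ precedes $b_1$, Lemma 2.2(3) applies. Assume that neither holds, and put
$$\xi=v(\{b_1,\dots,b_{m-1}\}),\qquad \beta=v(b_m),\qquad t=v(a_k).$$

Consider the later of two moments: just before $b_m$ is allocated, and just after $i$ acquires $P$ for the last time. At this moment $i$ holds $P$. Let $r\le s$ be its current size, $u$ its current value, and $\theta$ the value of the next item. Then $t\le\theta$. Also $u\ge\xi$, by $(*)$ and Lemma 4.3.

We claim that $u\ge2\beta$. If $m\ge3$, this follows from $\xi\ge2\beta$. If $m=2$, then $b_1$ precedes $a_1$. By Lemma 4.3, both $a_1$ and $a_2$ were then allocated before $b_2$, and the claim follows again.

We have $v(Q)\le\xi+\beta+(k-2)t$ and $v(P)\ge u+(k-r)t$. It suffices to prove
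$$\xi+\beta+(k-2)t\ \le\ \phi\,\big(u+(k-r)t\big). \tag{2}$$
This inequality is linear in $t$, so we only check $t=0$ and $t=\theta$. For $t=0$, the left side is at most $3u/2\le\phi u$. Now let $t=\theta$.

*Subcase 2a: the chosen moment is just before $b_m$ is allocated.* Here $\theta=\beta$ and $u\ge r\beta$. The right side of (2) minus the left side is at least
$$(\phi-1)u+\big(\phi(k-r)-k+1\big)\beta\ \ge\ (k/\phi-r+1)\beta\ \ge\ 0.$$

*Subcase 2b: $i$ acquires $P$ in a rotation after $b_m$ is allocated.* Put $U=u+(k-r)\theta$. Before this rotation her value was at least $\xi$, so the definition of $G$ gives $U>\phi\xi$. Since $a_1$ precedes $b_m$, we also have $U\ge\beta+(k-1)\theta$. The left side of (2) is thus at most $U/\phi+U=\phi U$.

In each case, Lemma 2.2 shows that $i$ is $1/\phi$-EFFX towards $Q$. ∎

## 5 Beyond the golden ratio

The barrier of Theorem 4.1 can be crossed when all values are known in advance.

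**Theorem 5.1.** *Every ordered instance has a $2/3$-EFFX allocation.*

Let $\Lambda=\{\lambda\in\mathbb R_{\ge0}^n:\sum_j\lambda_j=5kn^2\}$. We use the permutation version of the Knaster–Kuratowski–Mazurkiewicz lemma.

**Lemma 5.2 (Gale, 1984; see also Bapat, 1989).** *Let $C_i^j\subseteq\Lambda$ be closed sets, for $i,j\in\{1,\dots,n\}$. Suppose that for every $i$, each $\lambda\in\Lambda$ lies in some $C_i^j$ with $\lambda_j>0$. Then $\bigcap_iC_i^{\pi(i)}\ne\emptyset$ for some permutation $\pi$.*

Each point $\lambda$ defines a partition as follows. Bundle $j$ receives $g_j$ and has *slots* $(j,2),\dots,(j,k)$, with times
$$t_{j,2}=10-\max_{l\le j}\lambda_l,\qquad\quad t_{j,r}=5r-\lambda_j\quad(3\le r\le k).$$
Sort the slots by time, putting larger $j$ first in case of ties, and fill them with $g_{n+1},\dots,g_{kn}$. Call the resulting bundles $B_j(\lambda)$. Consecutive slots of a bundle are at least 5 apart. Second slots are always filled in the order $n,\dots,1$.

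Let $N(\lambda)=\{\mu\in\Lambda:\|\mu-\lambda\|_\infty\le1\}$. Moving from $\lambda$ to a point of $N(\lambda)$ changes every time by at most 1.

**Lemma 5.3.** *Suppose that at $\lambda$, slot $\sigma$ is at least 5 earlier than slot $\sigma'$. Then for all $\mu,\nu\in N(\lambda)$, the item in $\sigma$ at $\nu$ precedes the item in $\sigma'$ at $\mu$.*

*Proof.* Let $T$ be the time of $\sigma$ at $\lambda$. A slot filled no later than $\sigma$ at $\nu$ has time at most $T+1$ at $\nu$, and hence at most $T+3$ at $\mu$. At $\mu$, slot $\sigma'$ has time at least $T+4$, so it comes after all these slots. ∎

Next we let each agent choose a bundle at $\lambda$. Let $h$ be the first index maximizing $\lambda_h$. Start with $F=\{h\}$, and keep adding any index $l$ with $\lambda_l\ge\min_{f\in F}\lambda_f-5k$. Since $\lambda_h\ge5kn$, at the end we have
$$\lambda_f>0\quad\text{and}\quad\lambda_l<\lambda_f-5k\qquad\text{for all } f\in F,\ l\notin F. \tag{3}$$
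Agent $i$ *chooses* the first index $j\in F$ that maximizes the surrogate value
$$\underline v_i(j)=\min_{\nu\in N(\lambda)}v_i(B_j(\nu)).$$

**Lemma 5.4.** *Suppose that $i$ chooses $j$ at $\lambda$, and let $\mu\in N(\lambda)$. If she holds $B_j(\mu)$, then she is $2/3$-EFFX towards every other bundle $B_l(\mu)$.*

*Proof.* Let $u=v_i(B_j(\mu))$. Then $u\ge\underline v_i(f)$ for all $f\in F$.

At $\lambda$, slot $(h,2)$ is at least 5 earlier than every slot $(l,r)$ with $r\ge3$. So throughout $N(\lambda)$, the first slots filled are $(n,2),\dots,(h,2)$, and their items do not change. Let $g^*$ be the item in $(h,2)$. Then $u\ge\underline v_i(h)\ge2v_i(g^*)$.

**Case 1: $l\in F$.** Let $\nu$ attain $\underline v_i(l)$. Put $r_0=3$ if $l\ge h$, and $r_0=2$ otherwise. The bundles $B_l(\mu)$ and $B_l(\nu)$ share their first $r_0-1$ items. Item $r_0$ of $B_l(\mu)$ comes after $g^*$. For $r_0\le r<k$, item $r+1$ of $B_l(\mu)$ comes after item $r$ of $B_l(\nu)$, by Lemma 5.3. Hence
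$$v_i(B_l(\mu))\le\underline v_i(l)+v_i(g^*)\le 3u/2.$$

**Case 2: $l\notin F$.** By (3) and Lemma 5.3, items $3,\dots,k$ of $B_l(\mu)$ come after all items of $B_f(\nu)$, for every $f\in F$ and $\nu\in N(\lambda)$.

*Subcase 2a: no $f\in F$ has $f<l$.* By (3), slot $(l,2)$ is also at least 5 later than every slot of $j$. Lemma 2.2(2) applies.

*Subcase 2b: $j<l$.* Then $g_j$ precedes $g_l$, and Lemma 2.2(3) applies.

*Subcase 2c: $f<l<j$ for some $f\in F$.* The second item of $B_l(\mu)$ comes after the second item of $B_j(\mu)$, so it is worth at most $u/2$. Since $g_f$ precedes $g_l$, the other items of $B_l(\mu)$ are together worth at most $\underline v_i(f)\le u$. Again $v_i(B_l(\mu))\le3u/2$. ∎

*Proof of Theorem 5.1.* Let $C_i^j$ be the closure of the set of points at which $i$ chooses $j$. By (3), Lemma 5.2 applies and gives a permutation $\pi$ and a common point $\mu$. Each agent $i$ chooses $\pi(i)$ at some $\lambda$ with $\mu\in N(\lambda)$. By Lemma 5.4, the allocation $A_i=B_{\pi(i)}(\mu)$ is $2/3$-EFFX. ∎

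## 6 Bounded ratio within the top $n$ items

We finally allow arbitrary rankings. For $\rho\ge1$, an instance is *$\rho$-bounded* if each agent values her best item at most $\rho$ times her $n$-th best. Mancho et al. (2025) obtain their EFFX guarantees for these instances by approximating envy-freeness itself. The exact limit of that approach is reached by extending their picking sequence for $k=2$.

**Theorem 6.1.** *Let the agents pick their favorite remaining items in the order $1,\dots,n$ in the first round, and in the order $n,\dots,1$ in every later round. On $\rho$-bounded instances, the outcome is $1/\max\{2,\rho\}$-EF. For all $n,k\ge2$, no larger EF ratio can be guaranteed, even for identical valuations.*

*Proof.* Let $a_r$ and $b_r$ be the picks of $i$ and $j$ in round $r$.

If $i<j$, then $i$ values each of $b_1,b_2$ at most as much as $a_1$. She also values $b_{r+1}$ at most as much as $a_r$, for $2\le r<k$. Hence $v_i(A_j)\le2v_i(A_i)$.

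If $i>j$, then $v_i(b_r)\le v_i(a_r)$ for $r\ge2$. Also $v_i(b_1)\le\rho\,v_i(a_1)$, because $a_1$ is at least as good as her $n$-th best item. Hence $v_i(A_j)\le\rho\,v_i(A_i)$.

For tightness, take two instances in which all unlisted items have value 0. With $n+1$ items of value 1, some bundle is worth at least 2 and another at most 1. With one item of value $\rho$ and $n-1$ items of value 1, some bundle is worth at least $\rho$ and another at most 1. ∎

## 7 Conclusions

A common ranking guarantees EFX in the unconstrained model, but it does not guarantee EFFX with equal-sized bundles. On ordered instances, the limit for deterministic single-pass algorithms is exactly $1/\phi$, and better allocations always exist.

We have not determined the best ratio attainable on ordered instances without restrictions on the algorithm. It lies between $2/3$ and $1-10^{-6}$, and we made no attempt to optimize the upper bound. We also do not know whether $2/3$ is attainable in polynomial time. Finally, exact existence for ordered instances remains open for $3\le k\le16$ and for $3\le n\le5$.

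## References

- G. Amanatidis, E. Markakis, A. Ntokos (2020). Multiple birds with one stone: Beating 1/2 for EFX and GMMS via envy cycle elimination. *Theoretical Computer Science* 841.
- R. B. Bapat (1989). A constructive proof of a permutation-based generalization of Sperner's lemma. *Mathematical Programming* 44.
- X. Bei, Z. Lin, S. Liu, R. Luan, B. Tao (2026). Fair in pairs? The limits of pairwise maximin shares. arXiv:2609.10493.
- V. Bilò, I. Caragiannis, M. Flammini, A. Igarashi, G. Monaco, D. Peters, C. Vinci, W. S. Zwicker (2022). Almost envy-free allocations with connected bundles. *Games and Economic Behavior* 131.
- A. Bogomolnaia, A. Baklanov, E. Victorova (2024). Teams formation: Efficiency and approximate fairness. SSRN working paper.
- B. Cookson, J. de Raaij, M. Dupré la Tour, N. Shah (2026). Balanced fair division. arXiv:2612.29275.
- F. Echenique, S. Goel, S. Lee (2025). Swap bounded envy. arXiv:2508.09290.
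- D. Gale (1984). Equilibrium in a discrete exchange economy with money. *International Journal of Game Theory* 13.
- H. Hosseini, S. Sikdar, R. Vaish, L. Xia (2023). Fairly dividing mixtures of goods and chores under lexicographic preferences. *AAMAS*. arXiv:2203.07279.
- R. J. Lipton, E. Markakis, E. Mossel, A. Saberi (2004). On approximately fair allocations of indivisible goods. *EC*.
- A. Mancho, E. Markakis, N. Protopapas (2025). Fairness under equal-sized bundles: Impossibility results and approximation guarantees. arXiv:2507.20899.
- B. Plaut, T. Roughgarden (2020). Almost envy-freeness with general valuations. *SIAM Journal on Discrete Mathematics* 34.
- G. J. Woeginger, Z. Yu (1992). On the equal-subset-sum problem. *Information Processing Letters* 42.

## A Missing proof from Section 3

*Proof of Theorem 3.5.* Membership in NP follows by checking all flips. For hardness we reduce from Partition: given positive integers $a_1,\dots,a_m$, decide whether $\sum_r\sigma_ra_r=0$ for some signs $\sigma_r\in\{-1,1\}$.

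Let $B=5+\sum_ra_r$. For each $r$, create the three numbers
$$e_r=B^{2r-1}+2B^{2r},\qquad e'_r=B^{2r-1},\qquad h_r=B^{2r}+a_r .$$
Add the number $f=\sum_{j=1}^{2m}B^j$ and three *large* numbers $B^{2m+1},B^{2m+2},B^{2m+3}$. Each large number exceeds the total of the $3m+1$ non-large ones. Apply the construction of Section 3 to these $p=3m+4$ numbers, with $n=6$ and $k=2p+3$. This takes polynomial time.

Consider a combination of the numbers with coefficients $\varepsilon(\cdot)\in\{-1,0,1\}$. In it, each power of $B$ has a coefficient of absolute value less than $B$. So the combination vanishes exactly when the large numbers have coefficient 0, the equation $\sum_r\varepsilon(h_r)a_r=0$ holds, and for every $r$,
$$\varepsilon(e_r)+\varepsilon(e_r')+\varepsilon(f)=0,\qquad 2\varepsilon(e_r)+\varepsilon(h_r)+\varepsilon(f)=0. \tag{4}$$

**From an allocation to a partition.** If an EFFX allocation exists, Lemma 3.3 gives a non-trivial vanishing combination. If $\varepsilon(f)=0$, then (4) forces all coefficients to be zero. Hence $\varepsilon(f)=\pm1$. By (4), every $\varepsilon(h_r)$ is then odd, and these signs solve Partition.

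**From a partition to an allocation.** Given a solution $\sigma$, set $\varepsilon(f)=-1$ and
$$\big(\varepsilon(e_r),\varepsilon(e'_r),\varepsilon(h_r)\big)=\begin{cases}(0,1,1)&\text{if }\sigma_r=1,\\(1,0,-1)&\text{if }\sigma_r=-1.\end{cases}$$
The sets $S^+$ and $S^-$ of numbers with coefficients $1$ and $-1$ have the same sum, say $C$. Moreover $|S^+|\ge m+1$. The unused numbers are the three large ones and $m$ others.

Call the agents of type 1 $o$, $d$ and $t$, and allocate as follows.

- Agent $o$ receives $z$, together with $q-1$ bonus items and $k-q$ plain low items.
- Agent $d$ receives the last bonus item, the $x$-items of $S^-$, and all $y$-items.
- Agent $t$ receives the $x$-items of $S^+$.
- Each agent of type 2 receives the $x$-item of one large number. The other $m$ unused $x$-items are divided among these agents so that their counts differ by at most one.

Complete the last five bundles with plain items, to $q$ high and $k-q$ low items each.

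By (1), nobody envies $o$. Her own envy is at most $5W$. All her rational flips cross levels and so have gain at least $3W$. She therefore satisfies EFFX.

For type 1, the total adjustments of $A_t$ and $A_d$ are $-EC$ and $-EC+3$. Each bundle of a type 2 agent has total adjustment below $-EC$. Thus $d$ envies nobody, and $t$ envies only $d$, by 3. For type 1, a flip of gain 1 must give up a $y$-item, and $t$ has none. All her rational flips therefore have gain at least 2, which suffices.

For type 2, an agent's own total adjustment is at least $-(m+1)$. On the other hand, $w_2(A_t)\le-(m+1)$ and $w_2(A_d)\le\tau-E=-p-3$. She can thus envy only an agent of her own type, and by at most 1. Gains are positive integers, so she satisfies EFFX as well. ∎
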